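\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\xd}{x^\dagger}
\newcommand{\as}{{\alpha_\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QO}{\psi_{\mathrm{QO}}}
\newcommand{\HD}{\psi_{\mathrm{HD}}}
\newcommand{\HR}{\psi_{\mathrm{HR}}}

\title{The Quasi-Optimality Rule with Weakly Bounded Noise:\\ A Short Analysis by Spectral Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate of Kindermann and Raik for Tikhonov regularisation with the quasi-optimality rule and weakly bounded noise. The assumptions are theirs: a compact operator, a nonzero solution with a H\"older source condition, and a noise condition of Muckenhoupt type. The proof compares the regularised solution with the truncated singular value expansion of the same noisy data, and needs no estimates for the approximation and data errors of Tikhonov regularisation. It also improves the rate for source exponents $0<\mu<1$ and, under their regularity condition, gives their oracle inequality. Under the corresponding assumptions, it covers the modified heuristic discrepancy rule and, for smoothing exponents $q\le\frac12$, the modified Hanke-Raus rule.
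\end{abstract}

\section{Introduction}

Throughout, $T:X\to Y$ is a compact linear operator between Hilbert spaces with infinite-dimensional range. We wish to recover $\xd=T^\dagger y$ from data $y^\delta=y+e$. As in \cite{KR}, we project $y$ onto $\overline{\mathcal R(T)}$ if necessary, so that $y=T\xd$. The noise may have infinite norm, but it is \emph{weakly bounded} (cf.~\cite{ELN}): for a fixed $p\in[0,\frac12]$,
\[
0<\eta:=\|(TT^\ast)^pe\|<\infty .
\]
The Tikhonov approximation is $x_\alpha^\delta=(T^\ast T+\alpha I)^{-1}T^\ast y^\delta$, and $x_\alpha$ is its counterpart for exact data. A \emph{heuristic rule} takes as its parameter a minimiser $\as$ over $(0,\|T\|^2)$ of a functional $\psi(\alpha,y^\delta)$ that does not involve $\eta$. Our estimates hold for every such minimiser.

The central result of Kindermann and Raik \cite[Theorem~1]{KR} concerns the quasi-optimality rule.\footnote{Statements and numbering from \cite{KR} refer to the arXiv version of September 2018.} If $\xd\neq0$ satisfies a source condition with exponent $\mu\in[0,1]$ and $e$ satisfies the noise condition $\mathcal N_1$ recalled below, then, for small $\eta$,
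\begin{equation}\label{rate}
\|x^\delta_\as-\xd\|=\mathcal O\bigl(\eta^{\frac{2\mu}{2\mu+2p+1}\mu}\bigr).
\end{equation}
For bounded noise, this rate goes back to \cite{KN,Neu}. The proofs known to us split the error at $x_\alpha$. They estimate $\|x_\alpha-\xd\|$ and $\|x_\alpha^\delta-x_\alpha\|$, bound $\psi(\alpha,y)$ and $\psi(\alpha,e)$ by these two errors, and turn the noise condition into the converse estimate $\|x_\alpha^\delta-x_\alpha\|\le C\psi(\alpha,e)$. These five estimates and a bound of the form $\alpha\le C\psi$ are then combined, either directly \cite{KR,KPP} or through an abstract theorem of Kindermann \cite{Kin}, restated in \cite[Theorem~1]{KRL}.

We split the error at the \emph{truncated singular value solution for the noisy data} instead. Its distance from $x^\delta_\alpha$ is bounded by a multiple of the functional being minimised, and the noise it contains is exactly the quantity which the noise condition controls. This gives an error estimate in a few lines (Lemma~\ref{lem}), and the five estimates above are not needed for \eqref{rate}. The same lemma serves for the regularity condition and for the other two rules.

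Several ingredients are inherited. Comparing Tikhonov regularisation with truncation is classical \cite{Han}, and quasi-optimality for truncation as a method in its own right was studied in \cite{BR}. The division of the spectrum at $\alpha$, the comparison with an a-priori parameter and the bound $\alpha\le C\psi$ all occur in \cite{KN,KR}. The monotonicity argument for the optimal rates follows \cite{Kin}. Our contribution is the use of the truncated solution as the intermediate point in this analysis.

In Section~\ref{sec:rules} we state the assumptions and prove the lemma. Section~\ref{sec:QO} contains the proofs of Theorems~1 and~2 of \cite{KR} and an improvement of \eqref{rate}. Section~\ref{sec:HD} proves Theorems~3 and~4 of \cite{KR}, as well as Theorems~5 and~6 for $q\le\frac12$; an example shows that the last two can fail for $q>\frac12$. The separate results of \cite{KR} on the predictive mean-square error and generalised cross-validation are not considered here.

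\section{Heuristic Parameter Choice Rules}\label{sec:rules}

The functionals studied in \cite[Section~2]{KR} are the following, with $q\ge p$.
\begin{itemize}
\item The quasi-optimality functional (cf.~\cite{TG}):
\[
\QO(\alpha,y^\delta)=\alpha\Bigl\|\frac{\mathrm d}{\mathrm d\alpha}x_\alpha^\delta\Bigr\|.
\]
\item The modified heuristic discrepancy functional (cf.~\cite{HR} for $q=0$):
\[
\HD(\alpha,y^\delta)=\alpha^{\frac12-q}\,\|(TT^\ast)^q(TT^\ast+\alpha I)^{-1}y^\delta\|.
\]
\item The modified Hanke-Raus functional (cf.~\cite{HR} for $q=0$):
\[
\HR(\alpha,y^\delta)=\alpha^{1-q}\,\|(TT^\ast)^q(TT^\ast+\alpha I)^{-\frac32}y^\delta\|.
\]
\end{itemize}

Fix a singular system $Tv_i=\sqrt{\lambda_i}\,u_i$ with $0<\lambda_i\le\|T\|^2$. Let $\xd_i$ and $e_i$ be the coefficients of $\xd$ and $e$ with respect to $v_i$ and $u_i$. By the Bakushinskii veto \cite{Bak}, a heuristic rule can only converge if the noise is restricted. We write $e\in\mathcal N_\nu$ for the \emph{noise condition}
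\begin{equation}\label{noise}
\alpha^{\nu+1}\sum_{\lambda_i>\alpha}\lambda_i^{-1}|e_i|^2\le K^2\sum_{\lambda_i\le\alpha}\lambda_i^{\nu}|e_i|^2
\qquad\text{for all }\alpha\in(0,\|T\|^2).
\end{equation}
The \emph{source condition} is
\begin{equation}\label{source}
\xd=(T^\ast T)^\mu\omega,\qquad\omega\in X,\quad 0\le\mu\le1,
\end{equation}
and the \emph{regularity condition}, needed only for optimal rates, is
\begin{equation}\label{reg}
\sum_{\lambda_i\le\alpha}|\xd_i|^2\le L^2\alpha^2\sum_{\lambda_i>\alpha}\lambda_i^{-2}|\xd_i|^2
\qquad\text{for all }\alpha\in(0,\|T\|^2).
\end{equation}
These are conditions (5), (7) and (13) of \cite{KR}, with spectral integrals written as sums.\footnote{Any other convention for the terms with $\lambda_i=\alpha$ implies the present one: apply it at $\alpha'>\alpha$ and let $\alpha'\downarrow\alpha$.} Constants in $\mathcal O$-terms may depend on $T,\xd,\omega,\mu,p,q,K,L$, but not otherwise on the noise.

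\paragraph{Convergence analysis}
We identify elements of $(\ker T)^\perp$ with their coefficient sequences. Products and inequalities of sequences are termwise, and $\|\cdot\|$ is the $\ell^2$-norm. Put
\[
\lambda=(\lambda_i),\qquad t=\lambda/\alpha,\qquad z=(e_i/\sqrt{\lambda_i}),\qquad w=\xd+z .
\]
Thus $w$ is the unregularised solution, which need not be square summable. The definitions and \eqref{source} give
\begin{equation}\label{basic}
x_\alpha^\delta=\frac{t}{1+t}\,w,\qquad \|\lambda^{p+\frac12}z\|\le\eta,\qquad\|\lambda^{-\mu}\xd\|\le\|\omega\|.
\end{equation}
Let $P_\alpha$ keep the terms with $\lambda_i\le\alpha$, and $P_\alpha^\perp$ the finitely many others. Then $P^\perp_\alpha w$ is the truncated solution, and \eqref{noise} and \eqref{reg} read, respectively,
\begin{equation}\label{cond}
\|P_\alpha^\perp z\|\le K\|P_\alpha t^{\frac{\nu+1}2}z\|,\qquad\qquad
\|P_\alpha\xd\|\le L\|P_\alpha^\perp t^{-1}\xd\|.
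\end{equation}

\begin{lemma}\label{lem}
Let $\alpha>0$ and let $m$ be a sequence with $\min\{t,t^{-1}\}\le m\le1$.
\begin{enumerate}
\item[(i)] If $\|P_\alpha^\perp z\|\le K\|P_\alpha mz\|$, then
$\|x_\alpha^\delta-\xd\|\le(1+K)\bigl(\|mw\|+\|P_\alpha\xd\|\bigr)$.
\item[(ii)] If $\|P_\alpha\xd\|\le L\|P_\alpha^\perp m\xd\|$, then
$\|x_\alpha^\delta-\xd\|\le(1+L)\bigl(\|mw\|+\|P_\alpha^\perp z\|\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factor $t/(1+t)$ is within $t$ of $0$ and within $t^{-1}$ of $1$, so $\|x_\alpha^\delta-P_\alpha^\perp w\|\le\|mw\|$. Since $P^\perp_\alpha w-\xd=P_\alpha^\perp z-P_\alpha\xd$, we get
\[
\|x_\alpha^\delta-\xd\|\le\|mw\|+\|P_\alpha\xd\|+\|P_\alpha^\perp z\|.
\]
In case (i), $z=w-\xd$ and $m\le1$ give $\|P_\alpha^\perp z\|\le K(\|mw\|+\|P_\alpha\xd\|)$. In case (ii), $\xd=w-z$ gives $\|P_\alpha\xd\|\le L(\|mw\|+\|P^\perp_\alpha z\|)$.
\end{proof}

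We denote the usual a-priori parameter and the optimal order by
\begin{equation}\label{beta}
\beta:=\eta^{\frac2{2\mu+2p+1}},\qquad
\eps:=\eta^{\frac{2\mu}{2\mu+2p+1}}=\beta^\mu=\eta\,\beta^{-p-\frac12}.
\end{equation}
For small $\eta$ we have $\beta<\|T\|^2$ and $\beta\le\eps\le1$.

\subsection{The Quasi-Optimality Rule}\label{sec:QO}

Differentiating the first formula in \eqref{basic} gives $\QO(\alpha,y^\delta)=\|\alpha\lambda(\alpha+\lambda)^{-2}w\|$. Therefore
\begin{equation}\label{equiv}
\tfrac14\|m_\alpha w\|\le\QO(\alpha,y^\delta)\le\|m_\alpha w\|,
\qquad m_\alpha:=\frac{\alpha\lambda}{\max\{\alpha,\lambda\}^2}=\min\{t,t^{-1}\}.
\end{equation}
For $m=m_\alpha$ and $\nu=1$, the hypotheses of Lemma~\ref{lem} are precisely the conditions \eqref{cond}. We can now prove the main result.

\begin{theorem}[{\cite[Theorem~1]{KR}}]\label{thm:main}
Assume $e\in\mathcal N_1$, $T^\ast y\ne0$ and the source condition \eqref{source}. If $\as$ minimises $\QO(\cdot,y^\delta)$, then, for sufficiently small $\eta$,
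\[
\|x_\as^\delta-\xd\|=\mathcal O\bigl(\eta^{\frac{2\mu}{2\mu+2p+1}\mu}\bigr).
\]
\end{theorem}

\begin{proof}
We have $\min\{t,t^{-1}\}\le t^\theta$ whenever $|\theta|\le1$. Minimality of $\as$ and \eqref{equiv}, followed by \eqref{basic} and \eqref{beta}, therefore give
\begin{equation}\label{small}
\|m_\as w\|\le4\|m_\beta w\|
\le4\|(\lambda/\beta)^{-\mu}\xd\|+4\|(\lambda/\beta)^{p+\frac12}z\|
\le4(\|\omega\|+1)\,\eps .
\end{equation}
Since $m_\alpha\ge\alpha\lambda/\|T\|^4$ and $\lambda\xd=T^\ast y$, we also have
\[
\|T\|^4\|m_\as w\|\ge\as\|\lambda w\|\ge\as\bigl(\|T^\ast y\|-\|T\|^{1-2p}\eta\bigr),
\]
so $\as=\mathcal O(\eps)$ for small $\eta$. Lemma~\ref{lem}(i) and $\|P_\alpha\xd\|\le\alpha^\mu\|\omega\|$ now yield
\[
\|x_\as^\delta-\xd\|\le(1+K)\bigl(\|m_\as w\|+\alpha_\ast^\mu\|\omega\|\bigr)=\mathcal O(\eps^\mu).\qedhere
\]
\end{proof}

Lemma~\ref{lem}(i) involves only the tail $P_\alpha\xd$ of the solution, and the functional carries further information about this tail. An interpolation argument of the kind used for discrepancy rules \cite{EHN,HR} then gives a better exponent for $0<\mu<1$. We do not know of an earlier statement of it; for $p=0$, compare \cite[Remark~5]{KPP}.

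\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, for sufficiently small $\eta$,
\[
\|x_\as^\delta-\xd\|=\mathcal O\bigl(\eta^{\frac{2\mu}{2\mu+2p+1}\cdot\frac{2\mu}{1+\mu}}\bigr).
\]
\end{corollary}

\begin{proof}
Write $P=P_\as$. On the terms kept by $P$ we have $\lambda=\as m_\as\le\as$. Moreover, $\eta=\eps\beta^{p+\frac12}\le\eps^{p+\frac32}$. Hence \eqref{small} and $\as=\mathcal O(\eps)$ give
\[
\|\lambda P\xd\|\le\|\lambda Pw\|+\|\lambda Pz\|\le\as\|m_\as w\|+\alpha_\ast^{\frac12-p}\eta=\mathcal O(\eps^2).
\]
By H\"older's inequality,
$\|P\xd\|\le\|\lambda^{-\mu}\xd\|^{\frac1{1+\mu}}\|\lambda P\xd\|^{\frac\mu{1+\mu}}=\mathcal O(\eps^{\frac{2\mu}{1+\mu}})$.
Insert this and \eqref{small} into Lemma~\ref{lem}(i), and note that $\frac{2\mu}{1+\mu}\le1$.
\end{proof}

Under the regularity condition, both parts of the lemma are available.

\begin{theorem}[{cf.~\cite[Theorem~2]{KR}}]\label{thm:oracle}
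Assume $e\in\mathcal N_1$ and \eqref{reg}. If $\as$ minimises $\QO(\cdot,y^\delta)$, then
\[
\|x_\as^\delta-\xd\|\le6\bigl(1+\max\{K,L\}\bigr)\inf_{\alpha\in(0,\|T\|^2)}\bigl(\|x_\alpha-\xd\|+\|x_\alpha^\delta-x_\alpha\|\bigr).
\]
If \eqref{source} also holds, the right-hand side is $\mathcal O(\eta^{\frac{2\mu}{2\mu+2p+1}})$ for small $\eta$.
\end{theorem}

\begin{proof}
Fix $\alpha$. The expression under the infimum is
\[
R=\Bigl\|\frac1{1+t}\,\xd\Bigr\|+\Bigl\|\frac t{1+t}\,z\Bigr\|.
\]
Both factors here dominate $t/(1+t)^2$, so $\|m_\as w\|\le4\QO(\alpha,y^\delta)\le4R$. If $\as\le\alpha$, then $\|P_\as\xd\|\le\|P_\alpha\xd\|\le2R$ and we apply Lemma~\ref{lem}(i). Otherwise $\|P^\perp_\as z\|\le\|P_\alpha^\perp z\|\le2R$ and we apply Lemma~\ref{lem}(ii). For the last claim take $\alpha=\beta$. The two factors are at most $t^{-\mu}$ and $t^{p+\frac12}$, respectively, so $R\le(\|\omega\|+1)\eps$.
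\end{proof}

\subsection{The Modified Heuristic Discrepancy and Hanke-Raus Rules}\label{sec:HD}

For these rules only the sequence $m_\alpha$ changes. Put $a=q+\frac12$, and let $c=\frac12-q$ for $\psi=\HD$ and $c=1-q$ for $\psi=\HR$. For $c\geq 0$, we now set
\[
m_\alpha:=\frac{\alpha^c\lambda^a}{\max\{\alpha,\lambda\}^{a+c}}=\min\{t^a,t^{-c}\}.
\]
By definition, $\psi^2(\alpha,y^\delta)=\|\alpha^c\lambda^a(\alpha+\lambda)^{-a-c}w\|^2$, except that for $q=p=0$ the component of $e$ in $\ker T^\ast$ adds a term between $0$ and $\eta^2/\alpha$. As $a+c\le2$, in every case
\begin{equation}\label{equiv2}
\tfrac14\|m_\alpha w\|\le\psi(\alpha,y^\delta)\le\|m_\alpha w\|+\eta\,\alpha^{-p-\frac12}.
\end{equation}

\begin{theorem}\label{thm:HD}
Let $\psi\in\{\HD,\HR\}$ and $p\le q\le\frac12$. Assume $e\in\mathcal N_{2q}$ and \eqref{source} with $\mu\le c$, and let $\as$ minimise $\psi(\cdot,y^\delta)$. For sufficiently small $\eta$, the following hold.
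\begin{enumerate}
\item[(i)] If $\xd\ne0$, then $\|x_\as^\delta-\xd\|=\mathcal O\bigl(\eta^{\frac{2\mu}{2\mu+2p+1}\cdot\frac\mu c}\bigr)$, where $\mu/c:=0$ if $\mu=c=0$.
\item[(ii)] If \eqref{reg} holds, then $\|x_\as^\delta-\xd\|=\mathcal O\bigl(\eta^{\frac{2\mu}{2\mu+2p+1}}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a,c\in[0,1]$, we have $\min\{t,t^{-1}\}\le m_\alpha\le1$. By \eqref{cond}, the noise condition is the hypothesis of Lemma~\ref{lem}(i), and \eqref{reg} implies that of Lemma~\ref{lem}(ii). Also $m_\alpha\le t^\theta$ for $-c\le\theta\le a$, a range which contains $-\mu$ and $p+\frac12$. Minimality and \eqref{equiv2} thus give, as in \eqref{small},
\[
\|m_\as w\|\le4\|m_\beta w\|+4\eps\le4(\|\omega\|+2)\,\eps.
\]

For (i), note that $\lambda^a\xd\neq0$ and
\[
\|T\|^{2(a+c)}\|m_\as w\|\ge\alpha_\ast^c\|\lambda^aw\|\ge\alpha_\ast^c\bigl(\|\lambda^a\xd\|-\|T\|^{2(q-p)}\eta\bigr).
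\]
Hence $\|P_\as\xd\|\le\alpha_\ast^\mu\|\omega\|=\mathcal O(\eps^{\mu/c})$, and Lemma~\ref{lem}(i) gives the claim.

For (ii), \eqref{basic} shows that $\|P_\as\xd\|\le\|\omega\|\eps$ if $\as\le\beta$, and that $\|P^\perp_\as z\|\le\eps$ if $\as>\beta$. Apply the corresponding part of Lemma~\ref{lem}.
\end{proof}

For $\HD$, the assumption $\mu\le\frac12-q$ already forces $q\le\frac12$, so we have recovered Theorems~3 and~4 of \cite{KR} in full. For $\HR$, we have recovered Theorems~5 and~6 of \cite{KR} only when $q\le\frac12$, whereas they are stated for $q\le1-\mu$. The following example shows that they do not hold throughout that larger range.

\begin{proposition}
Let $p=\frac12<q<1$, $\lambda_i=2^{1-i}$ for $i\ge1$, and $\xd=v_1$. Then \eqref{source} holds for every $\mu$, and \eqref{reg} holds. Nevertheless, for each fixed $\eta>0$, the error of the modified Hanke-Raus rule is unbounded over the noises of level $\eta$ which satisfy $\mathcal N_{2q}$ with $K^2=8$.
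\end{proposition}

\begin{proof}
We have $\|T\|=1$, $\xd=(T^\ast T)^\mu v_1$ and $P_\alpha\xd=0$ for $\alpha<1$, which proves the first claim. For $n\ge2$, let $e_i=0$ for $i<n$ and $e_i=\gamma:=\eta/\sqrt{2\lambda_n}$ for $i\ge n$. Then $\sum_i\lambda_ie_i^2=\eta^2$.

Consider \eqref{noise} with $\nu=2q<2$. Its left-hand side vanishes if $\alpha\ge\lambda_n$, and is at most $2\gamma^2\alpha^\nu$ otherwise. In the latter case some $j>n$ has $\alpha/2<\lambda_j\le\alpha$, so the sum on the right is at least $\gamma^2\alpha^\nu/4$. Thus $K^2=8$ is admissible.

Since $q>0$, we have $\frac14\|m_\alpha w\|\le\HR(\alpha,y^\delta)\le\|m_\alpha w\|$, where now $a>1$ and $c>0$. It follows that
\[
\tfrac14\alpha^c\le\HR(\alpha,y^\delta)\le\alpha^c+\alpha^{-a}\lambda_n^{a-1}\eta,\qquad0<\alpha\le1 .
\]
For fixed $n$, the functional is continuous on $(0,1]$. It tends to infinity as $\alpha\to0$, because the $j$th term of $m_\alpha w$ is at least $2^{-a}\gamma/\sqrt\alpha$. It therefore attains its minimum. By the upper bound, this minimum tends to $0$ as $n\to\infty$. By the lower bound, $\as\to0$, and in particular $\as<1$ for large $n$. The terms with $i\ge n$ now give
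\[
\|x_\as^\delta-\xd\|\ge\Bigl\|\frac{\lambda z}{\lambda+\as}\Bigr\|\ge\frac\eta{\lambda_n+\as}\longrightarrow\infty .\qedhere
\]
\end{proof}

\section{Conclusion}

The noise and regularity conditions bound the two parts of the error of the truncated solution, and the functional bounds the distance from that solution to the Tikhonov approximation. Under the assumptions of \cite{KR}, this observation gave the rates for the quasi-optimality rule, the modified heuristic discrepancy rule and, for $q\le\frac12$, the modified Hanke-Raus rule. For the quasi-optimality rule it also replaced the factor $\mu$ in the exponent of \eqref{rate} by $2\mu/(1+\mu)$, with no further assumption.

\end{document}
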